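# Linear perturbations of continuous vector optimization problems on compact sets: well-posedness is typical up to three objectives

Claude

*Autonomous unpublished manuscript*

We study the Pareto minimization of $m$ continuous functions on a compact set after a linear functional has been added to each of them. Neither convexity nor smoothness is assumed. For $m\le 3$, almost every such perturbation is weakly well-posed in the sense of Bednarczuk and has the containment property. Its minimal set is then Hausdorff continuous in the data, and its solution set is upper Hausdorff continuous. For each $m\ge4$ we construct a continuous problem on an interval for which all these properties fail under every small linear perturbation. For two-sided continuity of the solution set, the largest admissible number of objectives is two.

## 1. Introduction

A continuous scalar function on a compact subset of $\mathbb R^d$ has a unique minimizer after almost every linear perturbation, because the optimal value is a concave function of the perturbation. In this sense the hypotheses of scalar stability theory hold almost always.

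For vector problems, Bednarczuk 1994 derived stability from two hypotheses: well-posedness, expressed through $\varepsilon$-minimal solutions, and the containment property. Both concern the whole Pareto set. They were developed further in Bednarczuk 2002, Miglierina, Molho 2003 and Miglierina, Molho, Rocca 2005. We ask whether they also hold after almost every linear perturbation.

The genericity theorems known to us do not decide this. Yu 1992 and Xiang, Zhou 2006 use Baire category and allow all continuous perturbations. Rocca 2021 obtains well-posedness at a single solution. Klemenc, Scagliotti 2026 treat almost every weighted sum of fixed objectives. Results on the entire solution set for typical linear data are available for smooth strongly convex problems (Hamada et al. 2020, Ichiki 2021), for discrete problems (Brunsch, Röglin 2015) and, in geometric form, for convex bodies (Ewald, Larman, Rogers 1970).

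We show that for continuous objectives on compact sets, ordered componentwise, the answer is positive exactly when there are at most three objectives (Theorems 5.1 and 6.3). With four objectives, well-posed perturbations need not even be dense. The positive result rests on geometric measure theory, and the negative one on a sum–difference construction of Kakeya type.

Let $X$ be a real normed space, $A\subset X$ a nonempty compact set and $f:A\to\mathbb R^m$ a continuous map. Put $\mathcal K=\mathbb R^m_+$ and $e=(1,\dots,1)$. We write $a\le b$ if $b-a\in\mathcal K$ and $a<b$ if $b-a\in\operatorname{int}\mathcal K$. The maximum norm is denoted by $|\cdot|$. For a continuous linear map $T\in L(X,\mathbb R^m)$ consider

$$(P_T)\qquad \mathcal K\text{-minimize } F=f+T \text{ on } A.$$

A point $y$ **dominates** $x$ if $F(y)\le F(x)$, and dominates it **strictly** if $F(y)<F(x)$. The set $S$ of **minimal solutions** consists of the points dominated only by points with the same value. The set $WS$ of **weak minimal solutions** consists of the points that are not strictly dominated. We put $Min=F(S)$ and $WMin=F(WS)$. The set $WS$ is compact and contains $S$. By compactness, every point of $A$ is dominated by a point of $S$.

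## 2. Containment property, well-posedness and stability

For $\varepsilon\in\mathcal K$ let $\Pi(\varepsilon)=\{x\in A: F(x)\le\eta+\varepsilon\text{ for some }\eta\in Min\}$.

DEFINITION 2.1 (Bednarczuk 1994) *The problem $(P_T)$ is* **weakly well-posed** *if $\sup_{x\in\Pi(\varepsilon)}\operatorname{dist}(x,S)\to0$ as $\varepsilon\to0$. It has the* **containment property** *(CP) if for every $0$-neighbourhood $W$ in $\mathbb R^m$ there is a $0$-neighbourhood $V$ such that*
$$\big(F(A)\setminus(Min+W)\big)+V\subset Min+\mathcal K.$$

An **approximating sequence** for $(P_T)$ consists of nonempty compact sets $A_n\subset X$ converging to $A$ in the Hausdorff distance, and continuous maps $F_n:A_n\to\mathbb R^m$ such that $F_n(x_n)\to F(x)$ whenever $x_n\in A_n$ and $x_n\to x$ along a subsequence. We denote the corresponding solution sets and minimal sets by $S_n$ and $Min_n$. Every sequence $x_n\in A_n$ has a cluster point in $A$.

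DEFINITION 2.2 *The problem $(P_T)$ is* **stable** *if, for every approximating sequence, the Hausdorff distance between $Min_n$ and $Min$ tends to $0$ and $\sup_{x\in S_n}\operatorname{dist}(x,S)\to0$. It is* **fully stable** *if in addition $\sup_{x\in S}\operatorname{dist}(x,S_n)\to0$ for every such sequence.*

The next proposition is an elementary counterpart, for compact data, of results in Sections 5 and 6 of Bednarczuk 1994.

PROPOSITION 2.3 *If $WS=\operatorname{cl}S$, then $(P_T)$ is weakly well-posed, has (CP) and is stable.*

PROOF. We have $WMin=\operatorname{cl}Min$. Let $x_n\in\Pi(\varepsilon_n)$ with $\varepsilon_n\to0$. Any cluster point $x$ satisfies $F(x)\le\eta$ for some $\eta\in WMin$, so $x\in WS=\operatorname{cl}S$. This gives weak well-posedness.

For open $W$, the set $F(A)\setminus(Min+W)$ is compact and misses $WMin$. It therefore lies in the open set $Min+\operatorname{int}\mathcal K$, which gives (CP).

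Take an approximating sequence. Strict inequalities persist under approximation, so cluster points of $x_n\in S_n$ belong to $WS=\operatorname{cl}S$. Hence cluster points of $F_n(x_n)$ belong to $\operatorname{cl}Min$. Conversely, let $x\in S$. Choose $x_n\in A_n$ tending to $x$ and $z_n\in S_n$ dominating $x_n$. Every cluster point $z$ of $(z_n)$ dominates $x$, so $F(z)=F(x)$. Thus $\operatorname{dist}(F(x),Min_n)\to0$. This convergence is uniform in $x$ because $Min$ is totally bounded. ■

DEFINITION 2.4 *A point $x\in A$ is* **hidden** *if $F(U)\subset F(Y)+\mathcal K$ for some neighbourhood $U$ of $x$ in $A$ and some compact $Y\subset A\setminus\{x\}$.*

Let $D(x)=\{y\in A:F(y)\le F(x)\}$.

LEMMA 2.5

*(a) Every point of $A\setminus\operatorname{cl}S$ is hidden.*

*(b) If $x$ is hidden, then $D(x)\ne\{x\}$. Moreover, for each neighbourhood $V$ of $D(x)\setminus\{x\}$ in $A$ there is a neighbourhood $U$ of $x$ with $F(U)\subset F(V)+\mathcal K$.*

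*(c) If no point of $WS$ is hidden, then $WS=\operatorname{cl}S$ and $(P_T)$ is fully stable.*

PROOF. For (a) take $Y=\operatorname{cl}S$. For (b), note that if $x_n\to x$ and $y_n\in Y$ dominates $x_n$, then all cluster points of $(y_n)$ lie in $D(x)\setminus\{x\}$.

In (c), the equality and stability follow from (a) and Proposition 2.3. Let $x\in S$ and let $B$ be an open ball about $x$. Since $x$ is not hidden, some $x'\in A$ is dominated by no point of $A\setminus B$. Choose $x_n'\in A_n$ tending to $x'$ and $z_n\in S_n$ dominating $x_n'$. All cluster points of $(z_n)$ lie in $B$. Hence $\operatorname{dist}(x,S_n)\to0$, uniformly on $S$ by total boundedness. ■

REMARK 2.6 *Bednarczuk 1994 defines two further notions. For compact data, $\eta$-well-posedness is automatic. Upper continuity of $\Pi$ at $0$ forces $S$ to be closed, since $\operatorname{cl}S\subset\Pi(re)$ for all $r>0$. Closedness fails for all small $T$ when $A=[0,2]\cup\{3\}$, $f(x)=(x,-x)$ on $[0,2]$ and $f(3)=(1,-5)$. This is why we study weak well-posedness.*

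## 3. Definitions and preliminary results

DEFINITION 3.1 *A subset of $L(X,\mathbb R^m)$ is* **negligible** *if it is covered by countably many Borel sets, each of which is Lebesgue null on all translates of some nonzero finite-dimensional subspace.*

For $X=\mathbb R^d$ these are exactly the Lebesgue null sets. In general they are shy in the sense of Hunt, Sauer, Yorke 1992, so their complements are dense.

Nonempty compact sets $Y_j\subset A$ are **separated** by $s\in X^*$ if the intervals $[\min_{Y_j}s,\max_{Y_j}s]$ are pairwise disjoint. We write $\hat a=(a_1,a_2)$ and $\hat F=(F_1,F_2)$.

LEMMA 3.2 *Let $U,Y$ be separated by $s$. The set of $T$ for which $F(U)\subset F(Y)+\mathcal K$ but $F(U)\not\subset F(Y)+\operatorname{int}\mathcal K$ is negligible.*

PROOF. This is the zero set of the continuous function
$$T\mapsto\max_{x\in U}\min_{y\in Y}\max_i\big(F_i(y)-F_i(x)\big),$$
which is strictly monotone on every line with direction $s(\cdot)e$. ■

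LEMMA 3.3 *Let $m=3$ and let $U,Y,Z$ be separated by $s$. Put*
$$U_T=\{x\in U:\hat F(x)\notin\hat F(Y)+\mathbb R^2_+\},$$
$$g(T)=\sup_{x\in U_T}\ \inf\{F_3(z)-F_3(x): z\in Z,\ \hat F(z)\le\hat F(x)\}.$$
*Then $\{T:g(T)=0\}$ is negligible.*

PROOF. For fixed $x$, the condition $x\in U_T$ is open in $T$, and the infimum is lower semicontinuous in $T$. Hence the extended-valued function $g$ is lower semicontinuous and its zero set is Borel. Adding a multiple of $s$ to $T_3$ changes neither $U_T$ nor the constraints. On each such line, $g$ is therefore either infinite or strictly monotone. ■

We call a set **$k$-rectifiable** if, apart from an $\mathcal H^k$-null set, it is covered by countably many Lipschitz images of subsets of $\mathbb R^k$. We use three standard facts.

(R1) If $G\subset\mathbb R^{k+1}$ and $G-G$ misses a nonempty open cone, then $G$ lies in a rotated Lipschitz graph. In particular it is $k$-rectifiable.

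(R2) A $k$-rectifiable set is covered by an $\mathcal H^k$-null set and countably many $k$-dimensional $C^1$ submanifolds (Federer 1969, 3.2.29).

(R3) Let $u:\mathbb R^k\to\mathbb R$ have locally bounded variation, with approximate lower and upper limits $u^-$ and $u^+$. Then $\{(w,r):u^-(w)\le r\le u^+(w)\}$ is $k$-rectifiable (Federer 1969, 4.5.9).

LEMMA 3.4 *Let $\Omega\subset\mathbb R^k$ be compact of positive measure, and let $\varphi:\Omega\to\mathbb R^l$ be continuous with $k$-rectifiable graph. Then $\varphi$ agrees with a $C^1$ map on a compact subset of positive measure.*

PROOF. Cover the graph as in (R2) and project to $\mathbb R^k$. The null set has null image. By the area formula, so do the critical points of the projection on the submanifolds. The remaining points of the submanifolds lie on countably many graphs of $C^1$ maps defined on open sets. One of these maps agrees with $\varphi$ on a set of positive measure. ■

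LEMMA 3.5 *Let $\Lambda\subset\mathbb R^3$ be a nonempty open convex cone and $\Omega$ a nonempty set. Let $z:\Omega\to\mathbb R^3$, and let $\alpha,\beta:\Omega\to\mathbb R$ be bounded. Suppose that*
$$z(t')-z(t)\in\Lambda\quad\Longrightarrow\quad\alpha(t')\le\alpha(t)\ \text{ and }\ \beta(t')\le\beta(t).$$
*Then $\{(z(t),\alpha(t)-\beta(t)):t\in\Omega\}$ is $3$-rectifiable.*

PROOF. Define
$$\bar\alpha(w)=\sup\big(\{\inf\alpha\}\cup\{\alpha(t):z(t)\in w+\Lambda\}\big).$$
This bounded function is nonincreasing in all directions of $\Lambda$. Also $\bar\alpha(z(t))\le\alpha(t)\le\bar\alpha(w)$ for $w\in z(t)-\Lambda$. Thus $\alpha(t)=\bar\alpha(z(t))$ whenever $\bar\alpha$ is continuous at $z(t)$.

No two boundary points of $\{\bar\alpha>r\}$ differ by an element of $\Lambda$, and each discontinuity of $\bar\alpha$ lies on such a boundary with $r$ rational. By (R1), the discontinuities form a $2$-rectifiable set. In particular $\bar\alpha$ is measurable. Its distributional derivatives in three independent directions of $\Lambda$ are nonpositive, so it has locally bounded variation.

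Define $\bar\beta$ in the same way, and let $J$ be the union of the two discontinuity sets. Each point of the set in the statement lies in $J\times\mathbb R$, or on the graph of $\bar\alpha-\bar\beta$ over a point of continuity. Now apply (R3). ■

## 4. Intersections of fronts

The **front** of a compact set $Y\subset A$ is
$$\Gamma(Y,F)=(F(Y)+\mathcal K)\setminus(F(Y)+\operatorname{int}\mathcal K).$$
The front $\Gamma(Y,\hat F)\subset\mathbb R^2$ is defined likewise.

In general position one would expect $m+1$ fronts in $\mathbb R^m$ to have no common point. Section 6 shows that this is false for $m=3$. Part (b) below shows that it becomes true when one of the four fronts is a cylinder. This is the main step of the paper.

PROPOSITION 4.1

*(a) Let $m=2$ and let $Y_1,Y_2,Y_3$ be separated by $s$. Outside a negligible set of $T$, the three fronts $\Gamma(Y_j,F)$ have no common point.*

*(b) Let $m=3$ and let $Y_0,Y_1,Y_2,Y_3$ be separated by $s$. Outside a negligible set of $T$, there is no $p\in\bigcap_{j=1}^3\Gamma(Y_j,F)$ with $\hat p\in\Gamma(Y_0,\hat F)$.*

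Step 2 of the proof is a form of a folklore determinant argument for smooth families of lines in the Kakeya problem. Graphs of functions of bounded variation are used for a related transversality question by Massaccesi, Vittone 2019.

PROOF. Let $C_j=[\min_{Y_j}s,\max_{Y_j}s]$. Let $\gamma>0$ be the least distance between these intervals, and let $M\ge1$ bound $|s|$ on $A$. By renumbering $Y_1,Y_2,Y_3$ and possibly changing the sign of $s$, we arrange that $C_1<C_2$ in (a) and $C_0<C_1<C_2$ in (b).

*Step 1. Selection.* The conditions on $(T,p)$ are closed, so the exceptional set of $T$ is an $F_\sigma$ set. Fix $T_0$ and consider $T=T_0+s(\cdot)t$ for $t\in\mathbb R^m$, with objective $F^t$. It suffices to show that the exceptional $t$ form a null set. Suppose they do not.

For each exceptional $t$ there are a point $p$ as in the statement and points $y_j\in Y_j$ with $F^t(y_j)\le p$. Here and below, conditions with $j=0$ refer to the first two coordinates only. Put $c_j=s(y_j)$. The tuples $(t,p,(c_j))$ with $|t|,|p|\le R$ form a compact set, whose projection to the $t$-space has positive measure for large $R$. Select the lexicographically least tuple over each $t$ and apply Lusin's theorem. This gives a compact set $\Omega$ of positive measure on which $p(t)$ and all $c_j(t)\in C_j$ are continuous.

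For $t,t'\in\Omega$ write $\Delta t=t'-t$, $\Delta p=p(t')-p(t)$, and so on. We have $F^{t'}(y_j(t))\le p(t)+c_j(t)\Delta t$, and the left side is not strictly below $p(t')$. Exchanging $t$ and $t'$ gives a second relation, so that
$$\Delta p-c_j(t)\Delta t\not>0,\qquad \Delta p-c_j(t')\Delta t\not<0.\tag{1}$$

*Step 2. The map $p$ agrees with no $C^1$ map on a set of positive measure.* Otherwise let $t$ be a density point of such a set and let $L$ be the derivative there. Suppose $L-c_j(t)I$ is invertible, and take $v$ with $(L-c_j(t)I)v=e$. The set contains points $t'=t+rv+o(r)$ as $r\downarrow0$. For these, $\Delta p-c_j(t)\Delta t=re+o(r)>0$, contrary to (1). Thus the $m+1$ distinct numbers $c_j(t)$ are all eigenvalues of the $m\times m$ matrix $L$, which is impossible.

We now contradict Step 2. For $a\in\mathbb R^2$ put $\sigma(a)=a_1+a_2$ and $\xi(a)=a_1-a_2$, so that $a>0$ if and only if $\sigma(a)>|\xi(a)|$. Write $q=\hat p$, $\tau=\hat t$ and $r=|\xi(\Delta q)|+|\xi(\Delta\tau)|$. For every $j$ in (a), and for $j=0$ in (b), relation (1) gives
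$$c_j(t')\sigma(\Delta\tau)-Mr\le\sigma(\Delta q)\le c_j(t)\sigma(\Delta\tau)+Mr.\tag{2}$$

*Step 3. Proof of (a).* By symmetry assume $\sigma(\Delta\tau)\ge0$. The left inequality in (2) for $j=2$ and the right one for $j=1$ give $\gamma\sigma(\Delta\tau)\le2Mr$. Then (2) also bounds $|\sigma(\Delta q)|$ by a multiple of $r$. Hence $(t,p(t))$ is a Lipschitz function of $(\xi(t),\xi(p(t)))\in\mathbb R^2$. The graph of $p$ is $2$-rectifiable, and Lemma 3.4 contradicts Step 2.

*Step 4. The first two coordinates in (b).* Put
$$z(t)=\big(\sigma(\tau),\xi(\tau),\xi(q(t))\big),\qquad \Lambda=\{w\in\mathbb R^3:-\gamma w_1>2M(|w_2|+|w_3|)\}.$$
If $\Delta z\in\Lambda$, then (2) with index $0$ yields, for $j=1,2$,
$$\sigma(\Delta q-c_j(t)\Delta\tau)\ge-\gamma\sigma(\Delta\tau)-Mr>Mr\ge|\xi(\Delta q-c_j(t)\Delta\tau)|.$$
So the first two coordinates of $\Delta p-c_j(t)\Delta t$ are positive. By (1), $\Delta p_3\le c_j(t)\Delta t_3$ for $j=1,2$. Consequently $\Delta p_3\le b\,\Delta t_3$ for every $b$ between $C_1$ and $C_2$.

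Choose two such numbers $b_1\neq b_2$, and apply Lemma 3.5 to $\alpha=p_3-b_1t_3$ and $\beta=p_3-b_2t_3$. It shows that $\{(z(t),t_3):t\in\Omega\}$ is $3$-rectifiable. By (2), $(t,q(t))$ is a Lipschitz function of $(z(t),t_3)$. Thus the graph of $q$ is $3$-rectifiable. By Lemma 3.4, we may shrink $\Omega$ so that $q$ is the restriction of a $C^1$ map.

*Step 5. The third coordinate in (b).* Let $t^0$ be a density point of $\Omega$. For some $j\in\{1,2,3\}$, the number $c_j(t^0)$ is not an eigenvalue of the $2\times2$ matrix $(\partial q/\partial\tau)(t^0)$. Hence there is $v=(\hat v,0)$ with
$$Dq(t^0)v-c_j(t^0)\hat v=(1,1).$$
Since $Dq$ and $c_j$ are continuous, there are a closed ball $B$ about $t^0$ and an open cone $\Lambda'\ni v$ such that $\Delta q-c_j(t)\Delta\tau>0$ whenever $t,t'\in\Omega\cap B$ and $\Delta t\in\Lambda'$. For such pairs, (1) gives $\Delta p_3\le M|\Delta t|$.

The differences of points on the graph of $p_3$ over $\Omega\cap B$ therefore avoid the open cone $\{(w,h):w\in\Lambda',\ h>M|w|\}$. By (R1) and Lemma 3.4, $p_3$ also agrees with a $C^1$ function on a subset of positive measure. This contradicts Step 2. ■

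## 5. Stability results for at most three objectives

THEOREM 5.1 *Suppose that*

*$A$ is a nonempty compact subset of a normed space $X$,*

*$f:A\to\mathbb R^m$ is continuous and $\mathcal K=\mathbb R^m_+$,*

*$m\le3$.*

*Then for all $T\in L(X,\mathbb R^m)$ outside a negligible set, $WS=\operatorname{cl}S$, and $(P_T)$ is weakly well-posed, has (CP) and is stable. If $m\le2$, it is fully stable.*

PROOF. Fix a countable family of compact subsets of $A$ containing arbitrarily small neighbourhoods of every point. Call its members basic. Fix also a countable subset of $X^*$ that is dense for uniform convergence on $A$. Given finitely many distinct points of $A$, all their sufficiently small basic neighbourhoods are separated by one of these functionals.

Discard the exceptional sets of Lemmas 3.2 and 3.3 and Proposition 4.1. Do this for all these basic sets and functionals, and for all ordered subfamilies of the objectives to which those statements apply. The union is negligible. Let $T$ lie outside it.

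If $x\in WS$ and $p=F(x)$, then $p\in\Gamma(Y,F)$ for every compact $Y\subset A$ that meets $D(x)$.

Let $m\le2$ and suppose that $x\in WS$ is hidden. Choose $y\in D(x)\setminus\{x\}$ and separated basic neighbourhoods $U$ of $x$ and $Y$ of $y$. If $m=1$, then $y$ is a minimizer, so $F(U)\subset F(Y)+\mathcal K$. If $m=2$, Proposition 4.1(a) gives $D(x)=\{x,y\}$, and Lemma 2.5(b) gives the same inclusion for small $U$. Since $p\notin F(Y)+\operatorname{int}\mathcal K$, both cases contradict Lemma 3.2. Lemma 2.5(c) and Proposition 2.3 finish the proof for $m\le2$.

Let $m=3$ and suppose that $x\in WS\setminus\operatorname{cl}S$. Some $y\in D(x)$ has $F(y)\ne p$, say $F_3(y)<p_3$. If $Y$ is a basic neighbourhood of $y$ on which $F_3<p_3$, then weak minimality of $x$ gives $\hat p\in\Gamma(Y,\hat F)$. By Proposition 4.1(b), $D(x)$ contains at most one point $z$ besides $x$ and $y$.

Choose separated basic neighbourhoods $U,Y,Z$ of $x,y,z$, with $Z=\emptyset$ if there is no third point. Require $F_3<p_3$ on $Y$, and also on $Z$ if $F_3(z)<p_3$. By Lemma 2.5(a) and (b), we may shrink $U$ so that
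$$F(U)\subset F(Y\cup Z)+\mathcal K.\tag{3}$$

Define $U_T$ as in Lemma 3.3. If $x\notin\operatorname{cl}U_T$, then a smaller basic neighbourhood of $x$, together with $Y$, contradicts Lemma 3.2 for $\hat F$. So there are $x_n\in U_T$ with $x_n\to x$. By (3), every point of $U_T$ is dominated by a point of $Z$. In particular $z$ exists.

Suppose $F_3(z)<p_3$. Then $\hat p$ belongs to both $\Gamma(Y,\hat F)$ and $\Gamma(Z,\hat F)$. By (3) it also belongs to $\Gamma(U,\hat F)$. This contradicts Proposition 4.1(a).

Suppose $F_3(z)=p_3$. In Lemma 3.3 we have $g(T)\le0$. Let $z_n\in Z$ attain the infimum belonging to $x_n$. Then $F(z_n)\le F(x_n)$, so all cluster points of $(z_n)$ lie in $D(x)\cap Z=\{z\}$. Hence $F_3(z_n)-F_3(x_n)\to0$ and $g(T)=0$, which was excluded.

Thus $WS=\operatorname{cl}S$, and Proposition 2.3 applies. ■

## 6. Ill-posed problems with four objectives

Consider a point $c\in\mathbb R$ with three objective values $a\in\mathbb R^3$. Under the perturbation $t\in\mathbb R^3$ its value is $a+ct$. We therefore call $\ell=(c,a)\in\mathbb R\times\mathbb R^3$ a **line** with **slope** $c$, and write $\ell(t)=a+ct$. Lines are normed by $|c|+|a|$. A compact set of lines with distinct slopes is the graph of a continuous function on a compact subset of $\mathbb R$.

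We shall construct a family of lines that, for every small $t$, lies above the front of another family and touches it. A fourth objective will turn the point of contact into a weak minimal solution far from $S$.

For $a\in\mathbb R^3$ put $h(a)=(a_1+a_2+a_3)/3$ and $\pi a=a-h(a)e$. The coordinates of $\pi a$ sum to zero, so the largest of them is at least $|\pi a|/2$. Hence
$$a\le0\quad\Longrightarrow\quad h(a)\le-\tfrac12|\pi a|.\tag{4}$$
Fix $N=10^5$, $\lambda=1/200$ and $\omega=1/(10N)$. For a set $E$ of lines, $E_k$ denotes the $k$-fold sum $E+\dots+E$.

The next lemma uses the fact that, for an interval $P$ of about $N$ integers, $P+P$ is small while $P-NP$ is large. Such sum–difference phenomena entered the Kakeya problem through Bourgain 1999 and Katz, Tao 1999. Progressions are used in this way in Tao 2025.

LEMMA 6.1 *There are $\delta\in(0,1]$ and a compact set of lines $E=-E$, containing $0$, with the following properties.*

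*(i) Every $(c,a)\in E_6$ satisfies $|c|\le\lambda|\pi a|$, $|h(a)|\le\lambda|\pi a|$ and $|c|\le\omega$.*

*(ii) The zero line is the only line of slope $0$ in $E_6$, and the slopes of $E_3$ form a nowhere dense set.*

*(iii) For every $|t|\le\delta$ there are $\ell,\ell'\in E$ with $\ell(t)-N\ell'(t)=Nt$.*

PROOF. Put $\rho=N^{-2}$, $\kappa=\lambda/(14000N)$ and
$$g_1=(1,0,-1),\qquad g_2=(0,1,-1),\qquad g_3=10^{-3}g_1+10^{-6}g_2+\kappa e.$$
Let $\|\cdot\|_g$ be the maximum norm of coordinates in this basis, and let $G=\max_{|t|\le1}\|t\|_g$. Set
$$\delta=\min\{1,N/G\},\qquad\theta=\min\{\omega,\ \lambda/2000,\ 1/(6N^2G)\},\qquad s_{n,i}=\theta(13N)^{-3n-i}.$$
Let $E$ consist of the sums
$$\sum_{n\ge0}\sum_{i=1}^3k_{n,i}\,\rho^n(s_{n,i},g_i)$$
with integer digits $|k_{n,i}|\le N$.

Consider such a sum $(c,a)$ with digits bounded by $6N$ and not all zero. Let $n$ be the first level with a nonzero digit, and let $k_1,k_2,k_3$ be the digits at that level. One of the numbers
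$$k_1+10^{-3}k_3,\qquad k_2+10^{-6}k_3$$
has modulus at least $10^{-3}$. This is clear if $k_3=0$. If $1000$ does not divide $k_3$, use the first number. Otherwise use the second, noting that $|k_3|<10^6$.

Multiplied by $\rho^n$, these numbers are the first two coordinates of the contribution of level $n$ to $\pi a$. Later levels contribute at most $18N\rho^{n+1}/(1-\rho)<2\cdot10^{-4}\rho^n$. Hence $|\pi a|\ge\rho^n/2000$. Since $|h(a)|\le7N\kappa\rho^n$ and $|c|\le\theta\rho^n$, we obtain (i).

Consecutive weights $\rho^ns_{n,i}$ decrease by a factor of at least $13N$. The first nonzero term of $c$ therefore exceeds the sum of all later terms in modulus, so $c\ne0$. It follows that the slope is a continuous injective function of the digit sequences bounded by $3N$. Its image is a Cantor set. This proves (ii).

For (iii), start with $v_0=Nt$, so that $\|v_0\|_g\le N^2$. Given $v_n$ with $\|v_n\|_g\le N^2\rho^n$, round the coordinates of $\rho^{-n}v_n$ in the basis $(g_i)$ to nearest integers $d_{n,i}$. Then $|d_{n,i}|\le N^2$. Put
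$$v_{n+1}=v_n-\rho^n\sum_id_{n,i}(g_i+s_{n,i}t).$$
We get $\|v_{n+1}\|_g\le\rho^n(\frac12+3N^2\theta G)\le N^2\rho^{n+1}$, so $v_n\to0$. Write $d_{n,i}=k_{n,i}-Nk'_{n,i}$ with integers bounded by $N$. These digits define $\ell$ and $\ell'$. ■

Call a line **flat** if it is a real multiple of an element of $E_6$. For a flat line $\ell=(c,a)$ and $|t|\le1$, property (i) gives
$$|\pi\ell(t)-\pi a|\le2\lambda|\pi a|,\qquad|h(\ell(t))|\le2\lambda|\pi a|\le3\lambda|\pi\ell(t)|.\tag{5}$$
A flat line with $\pi a=0$ is zero. By (4) and (5), so is a flat line with $\ell(t)\le0$.

Let $o=(1,0)$, so that $o(t)=t$, and define
$$\mathcal Y_1=\frac EN,\qquad\mathcal Y_2=o+E,\qquad\mathcal U=\frac{o+E_2}{N+1},\qquad\mathcal Z_0=\frac{2o+E_3}{N+2}.$$
Differences within each family are flat, and by (ii) the slopes within each family are distinct. The slopes lie within $\omega$ of $0$, $1$, $1/(N+1)$ and $2/(N+2)$, respectively. These four numbers are more than $4\omega$ apart.

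Let $\mathcal C$ be the compact set of pairs $(t,p)$ such that $|t|\le\delta$ and $p=\ell_1(t)=\ell_2(t)$ for some $\ell_j\in\mathcal Y_j$. By (iii), every $|t|\le\delta$ occurs in such a pair. The lines
$$x=\frac{N\ell_1+\ell_2}{N+1}\in\mathcal U,\qquad z=\frac{N\ell_1+2\ell_2}{N+2}\in\mathcal Z_0\tag{6}$$
then also satisfy $x(t)=z(t)=p$.

LEMMA 6.2 *There is a compact set $\mathcal Y$ of lines with distinct slopes, each within $2\omega$ of $0$ or $1$, such that:*

*(a) for all $x\in\mathcal U$ and $|t|\le\delta$, some $y\in\mathcal Y$ satisfies $y(t)\le x(t)$;*

*(b) if $(t,p)\in\mathcal C$, $y\in\mathcal Y$ and $y(t)\le p$, then $y(t)=p$.*

PROOF. We first ignore the requirement of distinct slopes. Put $\mu=1/20$ and $\mathcal B=\mathcal Y_1\cup\mathcal Y_2$. Let $R$ bound $|\pi(x(t)-\ell(t))|$ for $x\in\mathcal U$, $\ell\in\mathcal B$ and $|t|\le1$. Let $\mathcal M_j$ consist of the lines
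$$y=\ell+(0,\,w-\mu|w|e),\qquad\ell=(c,a)\in\mathcal Y_j,\quad h(w)=0,\quad|w|\le R,$$
for which
$$|\pi(a-a')+w|\ge|w|/2\quad\text{for all }(c',a')\in\mathcal Y_j.\tag{7}$$
The set $\mathcal M=\mathcal M_1\cup\mathcal M_2$ is compact and contains $\mathcal B$.

*Property (b) for $\mathcal M$.* Let $(t,p)\in\mathcal C$, and let $y\in\mathcal M_j$ be as above with $v=y(t)-p\le0$. Take $\ell'=(c',a')\in\mathcal Y_j$ with $\ell'(t)=p$. Put $u=\pi(a-a')$ and $r=|u+w|$. By (7), $|w|\le2r$ and $|u|\le3r$. By (5),
$$|\pi v|\ge(1-6\lambda)r,\qquad h(v)\ge-(6\lambda+2\mu)r.$$
Together with (4), this forces $r=0$. Hence $w=0$ and $y=\ell'$. In particular,
$$y(t)\not\le p\quad\text{for all }y\in\mathcal M\setminus\mathcal B\text{ and }(t,p)\in\mathcal C.\tag{8}$$

*Property (a) for $\mathcal M$.* Fix $x$ and $t$. For $j=1,2$ choose $\ell_j\in\mathcal Y_j$ minimizing $r_j=|\pi(x(t)-\ell_j(t))|$. The line $(N+1)x-N\ell_1-\ell_2$ is flat, so (5) gives
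$$Nh(x(t)-\ell_1(t))+h(x(t)-\ell_2(t))\ge-3\lambda(Nr_1+r_2).$$
For one of the two indices we therefore have $h(x(t)-\ell_j(t))\ge-\mu r_j$. Put $w=\pi(x(t)-\ell_j(t))$ and $y=\ell_j+(0,w-\mu|w|e)$. Then $x(t)-y(t)$ is a nonnegative multiple of $e$.

To check (7), write $\ell_j=(c,a)$, take $(c',a')\in\mathcal Y_j$ and put $u=\pi(a-a')$. The minimality of $r_j$ and (5) give
$$|w|\le|u+w|+2\lambda|u|\le(1+2\lambda)|u+w|+2\lambda|w|.$$
This implies (7), so $y\in\mathcal M_j$.

*Distinct slopes.* The set $\mathcal M\setminus\mathcal B$ is the union of the compact sets
$$\mathcal M^{k}=\big\{\ell\in\mathcal M:\tfrac1{k+1}\le\min\{1,\operatorname{dist}(\ell,\mathcal B)\}\le\tfrac1k\big\},\qquad k\ge1.$$
Since $\mathcal C$ is compact, each $\ell\in\mathcal M^k$ admits a positive $\varepsilon<\min\{\omega,1/k\}$ such that all lines within $3\varepsilon$ of $\ell$ have the property in (8). Cover $\mathcal M^k$ by finitely many of the open balls with centre $\ell$ and radius $\varepsilon$.

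For each of these balls choose a line $\ell+(\zeta,-2\varepsilon e)$ with $|\zeta|\le\varepsilon$. It has the property in (8), and for $|t|\le1$ it lies below every line in the ball. The slopes of $\mathcal B$ are nowhere dense. We can therefore choose the numbers $\zeta$ successively so that the new slopes are distinct and differ from those of $\mathcal B$.

Let $\mathcal Y$ consist of $\mathcal B$ and all the chosen lines. These accumulate only on $\mathcal B$, so $\mathcal Y$ is compact. It has properties (a) and (b). ■

THEOREM 6.3 *Let $d\ge1$, $A=[0,1]^d$ and $\mathcal K=\mathbb R^m_+$.*

*(a) If $m\ge4$, there is a continuous $f:A\to\mathbb R^m$ such that, for every matrix $T$ with entries in $[-1,1]$:*

*$(P_T)$ is not weakly well-posed,*

*$(P_T)$ does not have (CP),*

*there are continuous $F_n\to F$, uniformly on $A$, and a point $x\notin\operatorname{cl}S$ with $F(x)\notin\operatorname{cl}Min$, such that $x\in S_n$ and $F(x)\in Min_n$ for all $n$.*

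*(b) If $m=3$, there is a continuous $f:A\to\mathbb R^3$ such that $(P_T)$ is fully stable for no such $T$.*

PROOF. We first work on a compact set $A_0\subset\mathbb R$, with perturbations $Tc=c\,(t,t_4,\dots,t_m)$ whose entries are bounded by $\delta$. We identify each line with its slope.

*Step 1. The problem for $m\ge4$.* Put $\varepsilon_k=2^{-k}\omega$ for $k\ge1$. Take a finite $\varepsilon_k/2$-net in $\mathcal Z_0$. Add to each of its lines a vector $(\zeta,-\varepsilon_ke)$ with $|\zeta|\le\lambda\varepsilon_k$, and call the resulting set $\mathcal Z_k$. By Lemma 6.1(ii), we can choose the numbers $\zeta$ so that the compact set $\mathcal Z=\bigcup_{k\ge0}\mathcal Z_k$ has distinct slopes. Put $\varepsilon_0=0$.

Let $A_0$ be the set of slopes of $\mathcal Y\cup\mathcal U\cup\mathcal Z$. For a line $(c,a)$ in this union define
$$f(c)=(a,b,\dots,b)\in\mathbb R^m,\qquad b=\begin{cases}0&\text{on }\mathcal Y,\\10&\text{on }\mathcal U,\\20+\varepsilon_k&\text{on }\mathcal Z_k.\end{cases}$$
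This function is continuous. For $i\ge4$, the values of $F_i$ lie in $[-2,2]$ on $\mathcal Y$, in $[8,12]$ on $\mathcal U$, and in $[18,\infty)$ on $\mathcal Z$.

Fix $T$. Choose $(t,p)\in\mathcal C$ and the lines $x,z$ of (6).

*Step 2. Failure of (CP) and of stability.* No line of $\mathcal Y\cup\mathcal U$ is strictly below $p$ at $t$. For $\mathcal Y$ this is Lemma 6.2(b), and for $\mathcal U$ it holds because differences are flat. The points of $\mathcal Z$ have a larger fourth objective than $x$. Hence $x\in WS$.

By Lemma 6.2(a), no point of $\mathcal U$ is minimal. So $x\notin\operatorname{cl}S$ and $\operatorname{dist}(F(x),Min)\ge6$. Since $x\in WS$, no neighbourhood of $F(x)$ lies in $Min+\mathcal K$. Thus (CP) fails. Moreover, $x$ is a minimal solution for every
$$F_n=F+\tfrac1n|\cdot-x|\,e,$$
and $F_n(x)=F(x)$.

*Step 3. Failure of weak well-posedness.* We claim that $z$ is the only point of $\mathcal Z$ dominating $z$. Let $z'\in\mathcal Z_k$ dominate $z$. Write $z'-z=\ell+(\zeta,-\varepsilon_ke)$, where $\ell=(c,a)$ is flat and $|\zeta|\le\lambda\varepsilon_k$. The fourth objective gives $\varepsilon_k+(c+\zeta)t_4\le0$, so $\varepsilon_k\le2\lambda|\pi a|$. For $v=z'(t)-z(t)\le0$, estimate (5) now gives
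$$h(v)\ge-5\lambda|\pi a|,\qquad|\pi v|\ge\tfrac12|\pi a|.$$
By (4), $\pi a=0$. Hence $\ell=0$, $\varepsilon_k=0$ and $z'=z$.

By the choice of the nets, there are $z_k\in\mathcal Z_k$ with $z_k\to z$ and $z_k(t)<p$. Let $w_k\in S$ dominate $z_k$. Then $w_k(t)<p$, so $w_k\in\mathcal Z$ by Step 2. The claim shows that $w_k\to z$. Since
$$F(x)\le F(z)\le F(w_k)+|F(w_k)-F(z)|\,e,$$
we have $x\in\Pi(re)$ for every $r>0$. As $x\notin\operatorname{cl}S$, the problem is not weakly well-posed.

*Step 4. The case $m=3$.* Let $A_0$ be the set of slopes of $\mathcal Y\cup\mathcal U$, and put $f(c)=a$. Any of these lines with value $\le p$ at $t$ has value exactly $p$. So the line $x$ of (6) belongs to $S$. On the other hand, every point is dominated by a point of $\mathcal Y$. For
$$F_n=F+\tfrac1n\operatorname{dist}(\cdot,\mathcal Y)\,e$$
we therefore have $S_n\subset\mathcal Y$, and $\operatorname{dist}(x,S_n)$ stays away from zero.

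*Step 5. Passage to the cube.* Let $I$ be the convex hull of $A_0$. On each component $(\alpha,\beta)$ of $I\setminus A_0$, extend $f$ affinely on the two halves, with value
$$\max\{f(\alpha),f(\beta)\}+(\beta-\alpha)e$$
at the midpoint. The maximum is taken coordinatewise. The extension is continuous because $f$ is uniformly continuous on $A_0$. For every $T$ under consideration, each new point is strictly dominated by a nearest endpoint of its component.

On $I\times[0,1]^{d-1}$ use the objective $f(x_1)+2(x_2+\dots+x_d)e$. For matrices $T$ with entries bounded by $\delta$, every point outside $A_0\times\{0\}$ is strictly dominated by a point of that set. Thus $S$ and $WS$ are unchanged, and the conclusions of Steps 2–4 remain valid.

Finally, $I\supset[0,1]$. Rescale $I$ affinely to $[0,1]$ and multiply the objective by $1/\delta$. The conclusions then hold for all $T$ with entries in $[-1,1]$. ■

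REMARK 6.4 *One additional parameter removes the obstruction. Let $A\subset\mathbb R^d$ be compact, $f$ continuous and $m$ arbitrary. For almost every $(T,\theta)$, the problem with objective $f+T+\theta\|\cdot\|_2^2\,e$ is weakly well-posed, has (CP) and is fully stable.*

*Indeed, a hidden weak minimal solution produces a pair $U=A\cap\{\|x-x_0\|_2\le r\}$, $Y=A\cap\{\|x-x_0\|_2\ge r'\}$, with rational $x_0$ and $r<r'$, for which the function in the proof of Lemma 3.2 vanishes. That function increases strictly when a positive multiple of $\|\cdot-x_0\|_2^2\,e$ is added to the objective. Up to a constant, this is a direction in the parameter space. So the function vanishes only on a null set, and Lemma 2.5(c) and Proposition 2.3 apply.*

REMARK 6.5 *Theorem 6.3 concerns the class of all continuous objectives. We do not know whether such examples exist with Lipschitz objectives.*
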